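# Condition and Compare: A Short Proof of the Squared Churn Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining a model on fresh data changes some of its predictions, and it is useful to know in advance how much of this churn to expect. For kernel ridge regression, Cormier, Milani Fard, Canini and Gupta bounded the expected squared churn by a multiple of the expected training error. Their proof combines a leave-one-out stability lemma with an Efron–Stein type inequality. In this paper we prove the same bound, with the same constant, using neither. We replace each training residual by its conditional mean given its own example. This turns the model into a sum of independent terms, and one covariance computation shows that it cannot lower the variance. The proof needs the training examples to be only pairwise independent.

## 1 The Cost of Leaving One Out

A deployed classifier is retrained many times, and successive versions disagree on some inputs even when they are equally accurate. Cormier et al. [1] called this disagreement *churn* and proved three bounds on it. Two are worst-case bounds that follow quickly from McDiarmid's inequality [2]. The third, their Theorem 3, scales with the training error, so it can explain how re-labeling the training set affects churn. We regard it as the main theorem of [1]: it supports their analysis of the stabilization operator, and it has by far the longest proof.

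The effect of a single example on a kernel method has been studied extensively, notably by Bousquet and Elisseeff [3] and Zhang [4], and the proof in [1] belongs to this line of work. More recently, the worst-case churn bound has been extended to sets of near-optimal models [5], and the disagreement of independently trained models has been bounded by comparing them with their average [6]. These results do not give the training-error bound, and we know of no earlier proof of it that avoids stability.

We give a proof in which no example is removed and no second optimization problem is solved. The contributions are: (I) a variance comparison between the trained model and a sum of independent terms, (II) a resulting proof of Theorem 3 of [1] from first principles, and (III) the same bound under pairwise independence. For completeness we also derive the two worst-case bounds, by a standard argument.

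### 1.1 Routes to a Variance Bound

Squared churn is controlled by the variance of the trained model $f_T$. Table 1 compares the ways of bounding this variance.

The *stability route* of [1] introduces $m$ further models, each trained with one example removed. It bounds their distances from $f_T$ using functional Bregman divergences, and combines the distances with a leave-one-out form of the Efron–Stein inequality [7]. For squared loss one can avoid the divergences by subtracting two normal equations. This is the simplest variant we know, and it still needs the extra models, the perturbation bound and Efron–Stein.

The *population route*, used for example by Smale and Zhou [8], compares $f_T$ with the minimizer $f_\lambda$ of the regularized population risk. Their distance is controlled by a sum of independent terms built from the residuals of $f_\lambda$. The resulting bound involves the risk of $f_\lambda$, which can be much larger than the training error. With pure-noise labels, for instance, that risk is 1 however well $f_T$ fits the sample.

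We borrow from the second route the idea of comparing with an independent sum, but we build the sum from the residuals of $f_T$ itself.

Table 1: What each route uses, and the quantity that appears in its bound.

| Route | Extra Minimizers | Variance Tool | Bound Scales With |
|---|---|---|---|
| Stability [1] | one per example | Efron–Stein | training error |
| Population [8] | one | variances add | risk of $f_\lambda$ |
| This paper | none | variances add | training error |

### 1.2 Churn

We follow the notation of [1]. A training set $T\sim\mathcal D^m$ consists of independent examples $z_i=(x_i,y_i)\in\mathcal X\times\{-1,1\}$, and $f_T:\mathcal X\to\mathbb R$ is the model trained on it. For $\gamma>0$, let $\ell_\gamma(a,y)=\min\{1,\max\{0,1-ay/\gamma\}\}$, which is $(1/\gamma)$-Lipschitz in $a$ for $y=\pm1$. The *smooth churn* of two models is:

$$
C_\gamma(f_1,f_2)=\mathop{\mathbb E}_{(X,Y)\sim\mathcal D}\big[\,|\ell_\gamma(f_1(X),Y)-\ell_\gamma(f_2(X),Y)|\,\big]. \tag{1}
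$$

The *squared churn* has a square in place of the absolute value.

## 2 Decoupling the Residuals

Let $\mathcal F$ be a reproducing kernel Hilbert space with measurable kernel $k$. Write $k_x=k(x,\cdot)$, so that $g(x)=\langle g,k_x\rangle_k$ and $\|k_x\|_k^2=k(x,x)$. For $\lambda>0$, kernel ridge regression returns:

$$
f_T=\arg\min_{g\in\mathcal F}\ \frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\lambda\|g\|_k^2. \tag{2}
$$

Setting the gradient of the objective to zero expresses the model through its residuals:

$$
f_T=\frac1{\lambda m}\sum_{i=1}^m r_i\,k_{x_i},\qquad r_i=y_i-f_T(x_i). \tag{3}
$$

If the terms of this sum were independent, adding their variances would give the desired bound at once. They are not, because each $r_i$ depends on all of $T$. We therefore average out the other examples and define the *decoupled model*:

$$
h_T=\frac1{\lambda m}\sum_{i=1}^m \bar r_i\,k_{x_i},\qquad \bar r_i=\mathbb E[r_i\mid z_i]. \tag{4}
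$$

Its $i$th term is a function of $z_i$ alone.

**On the Direction of the Comparison:** Conditioning on one example at a time is the device behind the Hájek projection [9]. That projection lowers variance, which is the wrong direction for our purpose. Applied term by term as in (4), conditioning can only *raise* the variance (Lemma 1 in Appendix B). The reason is negative feedback. When the other examples push $f_T(x_i)$ up, the residual $r_i$ falls by the same amount, and the $i$th term of (3) pulls the prediction back. The decoupled model has this feedback removed.

## 3 Theoretical Results

We number the theorems as in [1] and give complete proofs in the appendix. Throughout, $T'$ is an independent copy of $T$.

The worst-case bounds concern any *$\beta$-stable* algorithm, meaning that replacing one training example changes no value $f_T(x)$ by more than $\beta>0$.

**Theorem 1** (Expected Churn). *Every $\beta$-stable algorithm satisfies:*

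$$
\mathop{\mathbb E}_{T,T'\sim\mathcal D^m}[C_\gamma(f_T,f_{T'})]\le\frac{\beta\sqrt{m\ln2}}{\gamma}. \tag{5}
$$

**Theorem 2** (Tail of the Churn). *Every $\beta$-stable algorithm satisfies, for all $\epsilon>0$:*

$$
\mathop{\Pr}_{T,T'\sim\mathcal D^m}\left\{C_\gamma(f_T,f_{T'})>\epsilon+\frac{\beta\sqrt{m\ln2}}{\gamma}\right\}\le e^{-\frac{\epsilon^2\gamma^2}{m\beta^2}}. \tag{6}
$$

These imply the statements in [1], which have $\pi$ in place of $\ln 2$. Neither is used for the main theorem, to which we now turn:

**Theorem 3** (Expected Squared Churn). *Assume $k(x,x)\le\kappa^2<\infty$ on $\mathcal X$, and let $f_T$ be given by (2). Then:*

$$
\mathop{\mathbb E}_{\substack{T,T'\sim\mathcal D^m\\(X,Y)\sim\mathcal D}}\Big[\big(\ell_\gamma(f_T(X),Y)-\ell_\gamma(f_{T'}(X),Y)\big)^2\Big]\le\frac{2\kappa^4}{m\lambda^2\gamma^2}\mathop{\mathbb E}_{T\sim\mathcal D^m}\left[\frac1m\sum_{i=1}^m(f_T(x_i)-y_i)^2\right]. \tag{7}
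$$

*More generally, $\mathcal D^m$ may be replaced by any law under which the training examples are pairwise independent and their labels are real with finite second moments.*

Inequality (7) is exactly Theorem 3 of [1]. Allowing real training labels covers the re-labeled datasets to which that paper applies it.

**On Pairwise Independence:** The inequality used in [1] is $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$, where $V_i$ is any function of the examples other than the $i$th. It fails under pairwise independence. Take independent fair signs $s_1,s_2$ and let $s_3=s_1s_2$. Any two signs determine the third, so one may choose $V_i=V$ and make the right side zero. Our proof thus applies where that inequality is unavailable.

**On Tightness:** The proof bounds the variance of $f_T$ in $\mathcal F$ by $\kappa^2/(m\lambda^2)$ times the expected training error. This constant cannot be lowered. If $k\equiv1$ and the labels are fair signs, then $f_T$ is the mean label divided by $1+\lambda$. Its variance is $1/(m(1+\lambda)^2)$ and its training error is at most 1, so the ratio of the variance to the bound tends to 1 as $\lambda\to\infty$. We make no such claim for the step from variance to churn.

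# Appendix

## A Proof of Theorems 1 and 2

This is the usual bounded differences argument [2], run once for both theorems. It uses Hoeffding's lemma [10]: a mean-zero variable $W$ confined to an interval of length $c$ satisfies $\mathbb E e^{tW}\le e^{t^2c^2/8}$ for all real $t$.

*Proof.* Put $\sigma=\beta\sqrt m/\gamma$ and $C=C_\gamma(f_T,f_{T'})$. For a fixed $z=(x,y)$, the difference $G_z=\ell_\gamma(f_T(x),y)-\ell_\gamma(f_{T'}(x),y)$ has mean zero. Reveal the $2m$ independent training examples one at a time. By stability, each increment of the conditional mean of $G_z$ lies, given the past, in an interval of length $\beta/\gamma$. Applying Hoeffding's lemma to each increment gives $\mathbb Ee^{tG_z}\le e^{t^2\sigma^2/4}$ for all real $t$. For $t>0$, Jensen's inequality then yields:

$$
\mathbb E\,e^{tC}\le\mathop{\mathbb E}_{Z\sim\mathcal D}\ \mathop{\mathbb E}_{T,T'}\big[e^{tG_Z}+e^{-tG_Z}\big]\le2e^{t^2\sigma^2/4}. \tag{8}
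$$

By Jensen's inequality again, $\mathbb EC\le(\ln2)/t+t\sigma^2/4$, and $t=2\sqrt{\ln2}/\sigma$ gives (5). For $u=\epsilon+\sigma\sqrt{\ln2}$, Markov's inequality with $t=2u/\sigma^2$ gives $\Pr\{C>u\}\le2e^{-u^2/\sigma^2}\le e^{-\epsilon^2/\sigma^2}$, which is (6). $\square$

## B Proof of Theorem 3

For square-integrable random elements $U,V$ of $\mathcal F$, the mean is defined by $\langle\mathbb EU,g\rangle_k=\mathbb E\langle U,g\rangle_k$ for all $g\in\mathcal F$, and as usual:

$$
\operatorname{Cov}(U,V)=\mathbb E\langle U,V-\mathbb EV\rangle_k,\qquad \operatorname{Var}U=\operatorname{Cov}(U,U)\le\mathbb E\|U\|_k^2. \tag{9}
$$

Write $f=f_T$ and $h=h_T$ for the two sums (3) and (4). All second moments below are finite, since comparing with $g=0$ in (2) gives $\frac1m\sum_i r_i^2\le\frac1m\sum_i y_i^2$.

**Lemma 1.** $\operatorname{Var}f\le\operatorname{Var}h$.

*Proof of Lemma 1.* Let $\bar f=\mathbb Ef$, a non-random function. Since $f(x_i)=y_i-r_i$, we have:

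$$
f(x_i)-\bar f(x_i)=(\bar r_i-r_i)+\big(y_i-\bar r_i-\bar f(x_i)\big). \tag{10}
$$

The first bracket has conditional mean zero given $z_i$, and the second is a function of $z_i$, so their product has mean zero. Therefore:

$$
\operatorname{Cov}(h-f,f)=\frac1{\lambda m}\sum_{i=1}^m\mathbb E\big[(\bar r_i-r_i)(f(x_i)-\bar f(x_i))\big]=\frac1{\lambda m}\sum_{i=1}^m\mathbb E\big[(\bar r_i-r_i)^2\big]\ge0, \tag{11}
$$

where the first equality is by (3), (4) and the reproducing property. It follows that $\operatorname{Var}h=\operatorname{Var}f+2\operatorname{Cov}(h-f,f)+\operatorname{Var}(h-f)\ge\operatorname{Var}f$. $\square$

*Proof of Theorem 3.* The terms of $h$ are pairwise independent, so their variances add:

$$
\operatorname{Var}f\le\operatorname{Var}h=\frac1{\lambda^2m^2}\sum_{i=1}^m\operatorname{Var}(\bar r_ik_{x_i})\le\frac{\kappa^2}{\lambda^2m^2}\sum_{i=1}^m\mathbb E[r_i^2], \tag{12}
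$$

where the last step is by (9), $\|k_{x_i}\|_k\le\kappa$, and Jensen's inequality $\mathbb E[\bar r_i^2]\le\mathbb E[r_i^2]$. Since $\ell_\gamma$ is $(1/\gamma)$-Lipschitz, $|g(X)|\le\kappa\|g\|_k$ for $g\in\mathcal F$, and $f_T,f_{T'}$ are i.i.d., we also have:

$$
\mathbb E\Big[\big(\ell_\gamma(f_T(X),Y)-\ell_\gamma(f_{T'}(X),Y)\big)^2\Big]\le\frac{\kappa^2}{\gamma^2}\,\mathbb E\|f_T-f_{T'}\|_k^2=\frac{2\kappa^2}{\gamma^2}\operatorname{Var}f. \tag{13}
$$

Substituting (12) into (13) gives (7). $\square$
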